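# The price of stacking in proportional symbol maps

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We bound how much a symbol map can gain by interleaving its disks instead of stacking them.
- For equal disks, the worst-case gain in total visible boundary is exactly a factor of 2.
- For disks of arbitrary radii, this gain is bounded by an absolute constant.
- Both upper bounds hold for all nonnegative weights on the arcs.
- For the minimum visible boundary, the worst-case gain is linear in the number of disks.

**Abstract.** The opaque disks of a proportional symbol map may be stacked in one global order or interleaved in a physically realizable way. On published benchmarks, the two options give almost the same total visible boundary. We ask how far apart they can be in the worst case. For equal disks, every physically realizable drawing is covered by two stacking drawings, and the resulting factor 2 is best possible. For arbitrary radii, every physically realizable drawing admits a random stacking order that keeps each visible arc with probability at least $1/\kappa$, where $\kappa$ is a large absolute constant. Thus the two Max-Total optima always agree within a constant factor, whatever the number and sizes of the disks. In contrast, the worst-case ratio between the two Max–Min optima for $n$ disks is $\Theta(n)$.

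*Keywords:* Symbol maps; Computational geometry; Polyhedral combinatorics; Depth orders; Visualization

## 1. Introduction

A proportional symbol map displays numerical data by drawing, at each location of interest, an opaque disk whose size encodes a value. Where disks overlap, the designer must decide which one lies on top. The simplest policy is to paint them one after another. A more liberal policy also allows cyclic overlaps, like those among the blades of a camera iris.

Cano et al. [1] solve both versions to optimality when the goal is to show as much boundary as possible. Eighteen instances appear in both their Table 3 (stacking) and their Table 4 (interleaving). For seventeen of them, the printed optima coincide. For the remaining one, they are 2090.14 and 2090.16. This raises the question studied here: is there a geometric limit to what interleaving can gain?

### 1.1. Problem description

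Let $S$ be a set of $n$ distinct closed disks. Points lying on two or more of their boundary circles are *vertices*. Deleting the vertices splits the circles into *arcs*, and deleting the circles splits the plane into *faces*. We write $R$ for the set of arcs. For $r\in R$, let $d_r$ be the disk whose boundary carries $r$, and let $S_r$ be the set of disks that have $r$ in their interior.

A *layering* is a relation $\succ$ ("is above") on overlapping disks that restricts to a strict total order on the disks containing any given face. An arc $r$ is *visible* if $d_r\succ d$ for all $d\in S_r$. The set of visible arcs of a layering is a *physically realizable drawing* (PRD). It is a *stacking drawing* (SD) if it arises from a total order on all of $S$.

The *Max-Total* problem asks for the largest total length of visible arcs. The *Max–Min* problem maximizes the smallest visible length on any one disk. We denote the optima by $\mathrm{Tot}_{\rm PRD}(S)$, $\mathrm{Tot}_{\rm SD}(S)$, $\mathrm{Min}_{\rm PRD}(S)$ and $\mathrm{Min}_{\rm SD}(S)$. For either objective, the *price of stacking* is the PRD optimum divided by the SD optimum.

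### 1.2. Related work

Cabello et al. [2] introduce both types of drawings and both objectives. They show that the two PRD problems are NP-hard, and they solve Max–Min for stacking drawings greedily. Kunigami et al. [3,4] give integer programming models. Cano et al. [1] use arc variables only and forbid cyclic orders by cycle inequalities. Their initial model is built from the inequalities for cycles of length two.

Nivasch et al. [5] bound the visible perimeter of stackings of unit disks, and Gärtner et al. [6] study stackings of squares that may be displaced. We know of no earlier worst-case bound on the price of stacking. A routine bound comes from the fact that disks with a common interior point are totally ordered. Cutting along a grid, in the manner of [5, Theorem 6], then gives some constant for equal disks. In general it loses a factor logarithmic in the ratio of the extreme radii.

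We borrow three ideas. The sweep in Proposition 2 follows the argument of Guibas and Yao [7] for translation orders of disjoint convex sets. Proposition 5 uses the polar grid and the convex hull growth method of [5]. Section 4 starts from shifted hierarchical grids, as used for packing problems in [8,9].

### 1.3. Our contribution

For equal disks, we show that the supremum of the Max-Total price of stacking is exactly 2 (Theorems 3 and 6). The upper bound needs less than physical realizability: any set of arcs that satisfies the 2-cycle inequalities of [1] is covered by two stacking drawings.

For unequal disks, the 2-cycle inequalities can be off by a polynomial factor under general arc weights (Proposition 7). Nevertheless, the Max-Total price of stacking is at most an absolute constant $\kappa$ (Theorem 12). This is our main result. The value we obtain, about $2.2\cdot10^7$, is far from our lower bound of 2. Its significance is that it depends neither on $n$ nor on the radii.

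Both upper bounds are inclusions between polytopes, so they hold for all nonnegative arc weights. In particular, they apply to the values reported in [1], which omit the arcs that are always visible. For Max–Min, the price is at most $n$, and for odd $n\ge3$ unit disks bring it arbitrarily close to $(n+2)/4$ (Theorem 14).

Section 2 fixes notation. Sections 3 and 4 treat equal and arbitrary radii, respectively. Section 5 deals with Max–Min, and Section 6 lists open questions.

## 2. Preliminaries

Every layering has the following two properties.

- **(P1)** The disks that have a given point in their interior are totally ordered by $\succ$.
- **(P2)** If a point of a visible arc of $d$ lies in a disk $e\ne d$, then $d\succ e$.

Indeed, the disks in (P1) share a face. In (P2), the point is not a vertex, so its whole arc is interior to $e$.

We often represent an arc $r$ by one of its points, called a *mark* of $d_r$. The arc is visible exactly when its mark lies in no disk above $d_r$.

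As in [1], let $G_R$ be the graph on $R$ in which $r$ and $s$ are adjacent if $d_r\in S_s$ and $d_s\in S_r$. Its stable sets are the binary solutions of the 2-cycle inequalities $x_r+x_s\le1$. Let $P_{\rm SD}$, $P_{\rm PRD}$ and $P_{\rm STAB}$ be the convex hulls of the incidence vectors of the subsets of stacking drawings, the subsets of physically realizable drawings, and the stable sets of $G_R$, respectively. These polytopes are down-closed in the nonnegative orthant, and

$$P_{\rm SD}\subseteq P_{\rm PRD}\subseteq P_{\rm STAB}.$$

Finally, write $u_\theta=(\cos\theta,\sin\theta)$. We will use the identity

$$|u_t+u_\beta-u_\alpha|^2-1=2\langle u_t-u_\alpha,\,u_\beta-u_\alpha\rangle=8\sin\frac{t-\alpha}{2}\,\sin\frac{\beta-\alpha}{2}\,\cos\frac{t-\beta}{2}.\tag{1}$$

## 3. Disks of equal radii

In this section all disks have radius 1.

### 3.1. Covering by two stacking drawings

Choose the axes so that no two centers have the same height. For a disk $d$ with center $c_d=(x_d,y_d)$, let $I_d=(y_d-1,y_d+1)$ and $f_d(y)=x_d+\sqrt{1-(y-y_d)^2}$. The *right half* of $d$ is the open semicircle $\{(f_d(y),y):y\in I_d\}$.

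**Proposition 1.** *Let $y_e<y_d$.*

1. *The function $f_e-f_d$ is strictly decreasing on $I_d\cap I_e$.*
2. *Suppose it vanishes at $y_0$. Then the right half of $d$ below height $y_0$ is interior to $e$, and the right half of $e$ above height $y_0$ is interior to $d$.*

**Proof.** The first claim follows from the strict concavity of $\sqrt{1-y^2}$. For the second, write the common point as $c_d+u_\alpha=c_e+u_\beta$, where $-\pi/2<\alpha<\beta<\pi/2$. For $-\pi/2<t<\alpha$, identity (1) gives $|c_d+u_t-c_e|<1$. The statement about the right half of $e$ follows by reflection. □

**Proposition 2.** *Let $T$ be a stable set of $G_R$ in which every arc meets the right half of its disk. Then $T$ is contained in a stacking drawing.*

**Proof.** On each arc of $T$, choose a mark in the right half. Since $T$ is stable, no two disks contain a mark of each other. It suffices to find, in every nonempty $U\subseteq S$, a disk none of whose marks lies in another disk of $U$. We then put that disk at the bottom and recurse on the others.

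A *piece* of $d\in U$ is a maximal open interval $J\subseteq I_d$ such that $f_d>f_e$ on $J\cap I_e$ for all $e\in U\setminus\{d\}$. By Proposition 1, there are finitely many pieces. They are disjoint and cover all but finitely many points of $\bigcup_{d\in U}I_d$. Call a piece $(y_0,y_1)$ of $d$ *clear* if $d$ has no mark of height at least $y_1$. The highest piece ends at the top of its disk, so it is clear.

Let $(y_0,y_1)$ be the lowest clear piece, and let $d$ be its disk. Marks of $d$ with height in this piece lie in no other disk of $U$. We show that $d$ has no further marks.

Suppose that $d$ has a mark of height at most $y_0$. Then $y_0\in I_d$, so $y_0$ is the upper end of a piece of some disk $e$. If $e=d$, maximality gives a disk $e'\neq d$ of $U$ with $y_0\in I_{e'}$ and $f_{e'}(y_0)\ge f_d(y_0)$, although $f_{e'}<f_d$ on both sides of $y_0$. This contradicts Proposition 1, so $e\ne d$.

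The piece of $e$ is not clear. Hence $e$ has a mark of height at least $y_0$, and $y_0\in I_e$. By continuity, $f_e(y_0)=f_d(y_0)$. Since $f_e>f_d$ just below $y_0$, we have $y_e<y_d$. The common point at height $y_0$ is a vertex, so it is not a mark. By Proposition 1, the disks $d$ and $e$ contain a mark of each other, a contradiction. □

**Theorem 3.** *For disks of equal radii, every stable set of $G_R$ is contained in the union of two stacking drawings. Consequently,*

$$P_{\rm PRD}\subseteq P_{\rm STAB}\subseteq 2P_{\rm SD}\qquad\text{and}\qquad \mathrm{Tot}_{\rm PRD}(S)\le2\,\mathrm{Tot}_{\rm SD}(S).$$

**Proof.** Apply Proposition 2 to the arcs of the stable set that meet a right half. Each remaining arc meets a left half, so the mirror image of Proposition 2 applies to those. Half the incidence vector of the stable set is therefore the midpoint of two points of $P_{\rm SD}$. □

### 3.2. Tightness

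We first build a ring of disks with one distinguished arc each. All these arcs are visible in some layering, but a stacking shows at most about half of them. We then replace each disk by a cluster whose attainable visible length is concentrated on the distinguished arc.

Let $k=2m+1\ge3$, $\theta_i=2\pi i/k$ and $\delta\ge0$. The *ring* consists of the unit disks $D_i$ centered at $(1+\delta)u_{\theta_i}$, for $i\in\mathbb Z_k$. Write $i\to j$ if $j-i\in\{1,\dots,m\}$. For $|t|<\pi$, let $q_i(t)$ be the boundary point of $D_i$ with outer normal $u_{\theta_i+t}$.

**Proposition 4.**

1. *Let $\delta=0$ and $j\ne i$, and let $s\in(-\pi,\pi)$ represent $\theta_j-\theta_i$. Then $q_i(t)$ is interior to $D_j$ if $s$ is strictly between $0$ and $t$. It is on the boundary of $D_j$ if $t=s$, and outside $D_j$ otherwise.*
2. *Let $\delta>0$. Replace each $D_i$ by a totally ordered finite family of translates, all distinct and displaced by less than $\delta$. Using these orders within families and the relation $\to$ between families gives a layering.*

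**Proof.** The first claim is (1) with $\alpha=s$ and $\beta=0$. For the second, let $z$ lie in a member of family $i$. Then $|z-(1+\delta)u_{\theta_i}|<1+\delta$, so $\langle z,u_{\theta_i}\rangle>0$. The directions of the families that cover $z$ thus lie in an open semicircle. There, $\to$ is the angular order, which is a total order. □

Let $X$ be a finite point set with a linear order $\sigma$. A point $p\in X$ is a *record* for $\theta$ if $\langle p-p',u_\theta\rangle>0$ for every earlier point $p'$. For a set $I$ of directions, let $V_\sigma(I)$ be the integral over $\theta\in I$ of the number of records.

**Proposition 5.** *Let $0<\varepsilon\le1/4$, let $W=[-2\varepsilon,2\varepsilon]$, and let $\overline W$ be the set of all other directions. There is a nonempty finite set $X$ such that*

$$\max_\sigma V_\sigma(\overline W)\le\varepsilon\max_\sigma V_\sigma(W).$$

**Proof.** For a large integer $L$, let $X$ consist of the $L^3$ points $\rho u_\psi$ with $\rho\in\{L+1,\dots,2L\}$ and $\psi\in\{\varepsilon i/L^2:0\le i<L^2\}$. Implied constants below depend only on $\varepsilon$.

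First order the points by increasing $\rho$, breaking ties by increasing $\psi$. Then $\rho u_\psi$ is a record for $\psi\le\theta<\psi+L^{-1/2}$. Indeed, it beats the earlier points on its own circle, and $\rho\cos(\theta-\psi)>\rho-1$. For large $L$ these directions lie in $W$, so

$$\max_\sigma V_\sigma(W)\ge L^{5/2}.\tag{2}$$

Now let $\sigma$ be arbitrary and put $\gamma=L^{-4/3}$. Each pair $(p,\theta)$ in which $p$ is a record for $\theta\in\overline W$ falls into at least one of three cases.

*Case 1: $\langle p-p',u_\theta\rangle\ge\gamma$ for all earlier $p'$.* The diameter of $X$ is at most $4L$, so each $\theta$ has at most $1+4L/\gamma$ such records. The contribution is $O(L^{7/3})$.

*Case 2: $\langle p-p',u_\theta\rangle<\gamma$ for an earlier $p'$ with $|p-p'|\ge1$.* The directions for which $p$ is a record form an intersection of open semicircles, hence an interval. Our $\theta$ is within $\arcsin\gamma$ of an end of one of these semicircles, and therefore of an end of the interval. The contribution is $O(\gamma L^3)=O(L^{5/3})$.

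*Case 3: $\langle p-p',u_\theta\rangle<\gamma$ for an earlier $p'$ with $|p-p'|<1$.* The two points lie on the same circle, say $p=\rho u_\psi$ and $p'=\rho u_{\psi'}$. We have $|\psi-\psi'|=O(1/L)$ and $|p-p'|=\Omega(1/L)$. Since $p-p'$ is orthogonal to $u_{(\psi+\psi')/2}$,

$$\Bigl|\sin\Bigl(\theta-\frac{\psi+\psi'}2\Bigr)\Bigr|<\frac{\gamma}{|p-p'|}=O(L^{-1/3}).$$

Thus $\theta$ is within $\mu=CL^{-1/3}$ of $\psi$ or of $\psi+\pi$, for a constant $C$. For large $L$, the first option contradicts $\theta\notin W$. Hence $\theta=\psi+\pi+\nu$ with $|\nu|\le\mu$.

Let $\rho u_{\psi^*}$ be the earliest point on this circle. It precedes the record $p$, so $\cos\nu<\cos(\nu+\psi-\psi^*)$. This forces $|\psi-\psi^*|<2\mu$. Each of the $L$ circles therefore has $O(\mu L^2)$ points in this case, and each point contributes at most $2\mu$. The total is $O(\mu^2L^3)=O(L^{7/3})$.

Altogether $V_\sigma(\overline W)=O(L^{7/3})$. Comparison with (2) completes the proof. □

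**Theorem 6.** *For every $c<2$ there is a set $S$ of unit disks with $\mathrm{Tot}_{\rm PRD}(S)>c\,\mathrm{Tot}_{\rm SD}(S)$.*

**Proof.** Fix $k=2m+1$ and let $t_0=\pi-\pi/(2k)$. By Proposition 4 and continuity, we can fix small $\delta>0$ and $0<\varepsilon\le1/(2k)$ with the following property. For $|t-t_0|\le2\varepsilon$, the point $q_i(t)$ is interior to $D_j$ when $i\to j$, and outside $D_j$ when $j\to i$. Take $X$ from Proposition 5 and let $V=\max_\sigma V_\sigma(W)$.

For small $h>0$, replace $D_i$ by the family $F_i$ of its translates by the vectors of $hX$, rotated through $\theta_i+t_0$. On each member of $F_i$, give the boundary point with outer normal $u_{\theta_i+t_0+\theta}$ the parameter $\theta$. The points with $\theta\in W$ form the *window* of that member. If $h$ is small enough, the windows of $F_i$ lie inside every member of $F_j$ when $i\to j$, and they miss every member of $F_j$ when $j\to i$.

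Within a family, the point with parameter $\theta$ on member $p$ is interior to member $p'$ exactly when

$$2\langle p-p',u_\theta\rangle<-h|p-p'|^2.$$

Suppose the family alone is stacked from the top down in an order $\sigma$. For $I=W$ and $I=\overline W$, its visible length with parameters in $I$ then tends to $V_\sigma(I)$ as $h\to0$. Using an order that attains $V$ in every family, Proposition 4 gives

$$\mathrm{Tot}_{\rm PRD}(S)\ge kV-o(1).$$

Now take any stacking. Call $i$ *successful* if some window of $F_i$ has a visible point. In that case the top member of $F_i$ is above all of $F_j$ whenever $i\to j$. If there are successful indices, choose the one whose top member is lowest. None of its $m$ successors is successful, so at most $m+1$ indices are. Therefore

$$\mathrm{Tot}_{\rm SD}(S)\le(m+1)V+k\varepsilon V+o(1)\le(m+2)V+o(1).$$

Choose $m$ with $(2m+1)/(m+2)>c$, and then $h$ small enough. □

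## 4. Disks of arbitrary radii

The argument of Section 3.1 never uses the transitivity in (P1). For unequal radii, no argument of that kind can give a constant for all arc weights.

**Proposition 7.** *For each integer $k\ge0$ there are $3^k$ disks and a stable set of $3^k$ arcs, at most $2^k$ of which belong to any one physically realizable drawing.*

**Proof.** We realize the familiar iterated directed triangle. Our disks will have a common interior point and one mark each. For any two of them, exactly one will contain the mark of the other. The marked arcs are then stable, and containment defines a tournament. By (P1) and (P2), the disks with visible marks form an acyclic subtournament.

Start with one disk. In each step, replace every disk $d$ by three disks as follows. Choose distinct boundary points $q_0,q_1,q_2$ close to the mark of $d$, with indices modulo 3. The disk $d_i$ has mark $q_i$. Its circle passes through $q_i$, through $q_{i-1}$ moved radially outward by $h$, and through $q_{i+1}$ moved radially inward by $h$.

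For small $h$, the disk $d_i$ is close to $d$, contains $q_{i-1}$ in its interior, and misses $q_{i+1}$. Each triple thus forms a directed triangle, while the common point and all relations between different triples are inherited. Hence the largest size of an acyclic subtournament at most doubles in each step. □

For the rest of the section, fix a layering $\succ$ and choose one mark on each visible arc. We divide the marks into boundedly many classes, each with a hierarchical structure. Within a class, we stack one kind of disk by showing that its order constraints are acyclic. We stack the other kind by putting small disks on top.

### 4.1. Reduction to nested cells

For a mark $p$ of a disk $d$, make the following choices.

1. Among the 64 coordinate frames obtained by rotation through multiples of $\pi/32$, choose one in which the outer normal at $p$ is within $\pi/64$ of the positive $x$-axis.
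2. Write the radius of $d$ as $4\cdot100^\tau$, and let $\lfloor40\tau\rfloor=40j+t$ with integers $j$ and $0\le t<40$. Call $j$ the *level* of $d$, and put $\lambda_j=100^{j+t/40}$. Since $100^{1/40}<9/8$, the radius lies in $[4\lambda_j,4.5\lambda_j)$.
3. For $i_1,i_2\in\{0,\dots,32\}$, consider the grid with lines
$$x\in10\lambda_j(\mathbb Z+i_1/33),\qquad y\in10\lambda_j(\mathbb Z+i_2/33).\tag{3}$$
Choose $i_1,i_2$ so that the center of $d$ is within $\lambda_j/6$, in each coordinate, of the center of a grid square. This is possible because $5/33<1/6$.

The *class* of $p$ consists of the frame and the numbers $t,i_1,i_2$. The level is not part of the class. There are $N=64\cdot40\cdot33^2$ classes.

Until Section 4.4 we fix one class. "Mark" now means a mark of this class, and "disk" means a disk that has such a mark. Whenever we stack some of these disks, all other members of $S$ are placed below them.

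For every integer $j$, the half-open squares of (3) are the *cells* of level $j$. Since $100\equiv1\pmod{33}$, each cell is a union of $100\times100$ cells of the next lower level. Thus any two cells are nested or disjoint.

Let $z_Q$ be the center of a cell $Q$ of level $j$. Define local coordinates by

$$p=z_Q+\lambda_j\,(\xi_Q(p),\eta_Q(p)),$$

so that $Q$ corresponds to $[-5,5)^2$. Each disk $d$ lies inside a cell $Q(d)$ of its own level, and we call it a *disk of* that cell. We record three facts.

- **(F1)** The disks of $Q$ have $z_Q$ in their interior, so they are totally ordered by $\succ$.
- **(F2)** For an integer $i$, a cell strictly inside $Q$ satisfies $\xi_Q\ge i$ everywhere or nowhere.
- **(F3)** Let $p$ be a mark of a disk of $Q$. Every point that shares with $p$ a cell strictly inside $Q$, including $p$ itself, satisfies $\xi_Q\ge3.6$ and $|\eta_Q|\le0.5$.

For (F2), note that the cells of the next lower level have side $0.1$ in local coordinates. For (F3), use also $\cos(\pi/64)>0.99$ and $\sin(\pi/64)<0.05$. These give

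$$\xi_Q\ge3.96-\tfrac16-0.1,\qquad|\eta_Q|\le0.225+\tfrac16+0.1.$$

The next proposition says that a large disk extends far to the left of any point in its right-hand part, when measured at a smaller scale.

**Proposition 8.** *Let $a$ be a disk of level greater than $j$, and let $q=p+\lambda_j(-s,s')$. Then $q$ is interior to $a$ in each of the following cases:*

- *(a) $p$ is a mark of $a$, $1\le s\le11$ and $|s'|\le10$;*
- *(b) $p\in a$, $\xi_{Q(a)}(p)\ge1$, $3.6\le s\le11$ and $|s'|\le0.5$.*

**Proof.** Write $\lambda=\lambda_j$, and let $\Lambda\ge100\lambda$ be the corresponding unit at the level of $a$. Let $a$ have center $c$ and radius $\rho\in[4\Lambda,4.5\Lambda)$. It suffices to show that $2\langle q-p,p-c\rangle+|q-p|^2<0$.

In case (a), we have $|q-p|^2\le221\lambda^2$ and

$$\langle q-p,p-c\rangle\le\lambda\rho\,(-0.99+10\cdot0.05)\le-196\lambda^2.$$

In case (b), the first coordinate of $p-c$ is at least $5\Lambda/6$. We have $|q-p|^2<122\lambda^2$ and

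$$\langle q-p,p-c\rangle\le\lambda\Lambda\,(-3.6\cdot\tfrac56+0.5\cdot4.5)\le-75\lambda^2.\qquad\square$$

A disk $b$ of a cell $Q$ is *guarded* if it contains a mark $p^*$ of a disk $g$ of higher level with $\xi_Q(p^*)\ge2$. We then call $g$ a *guard* of $b$. The guard itself may be guarded or unguarded.

### 4.2. Guarded disks

**Proposition 9.** *Some stacking order makes all marks of guarded disks visible.*

**Proof.** Form a digraph on the guarded disks, with an edge from $a$ to $b\ne a$ whenever $b$ contains a mark of $a$. It suffices to show that this digraph is acyclic, since a topological order then gives the stacking.

A *link* is a directed walk $a=d_0,d_1,\dots,d_k=a'$, with $k\ge1$, whose inner disks all have lower level than both $a$ and $a'$. We allow $a=a'$. A link comes with marks $p_0,\dots,p_{k-1}$, where $p_i$ is a mark of $d_i$ lying in $d_{i+1}$.

Consecutive marks of a link lie in a common inner disk. Hence, if all inner disks have level at most $j$, then all the marks lie in one cell of level $j$. In particular, they all lie in $Q(a')$. Call the link *forward* if $\xi_{Q(a')}(p_0)\ge1$.

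We prove by induction on $k$ that

$$\text{every forward link from } a \text{ to } a' \text{ satisfies } a\succ a'.\tag{4}$$

For $k=1$, this is (P2). Let $k\ge2$, let $j$ be the highest inner level, and let $Q$ be the cell of level $j$ that contains the marks. The inner disks of level $j$ are disks of $Q$. Call them $b_1,\dots,b_l$ in order of appearance. They split the walk into shorter links.

The links from $b_i$ to $b_{i+1}$ are forward by (F3). The link from $b_l$ to $a'$ is forward by (F2), because its first mark shares the cell $Q$ with $p_0$. By induction,

$$b_1\succ\dots\succ b_l\succ a'.$$

Put $z=z_Q$ and $z'=z-(6\lambda_j,0)$. The point $p_{k-1}\in a'$ shares a cell of level $j-1$ with a mark of $b_l$, so it satisfies the bounds of (F3) in $Q$. It also satisfies $\xi_{Q(a')}\ge1$, by (F2). Proposition 8(b) shows that both $z$ and $z'$ are interior to $a'$. Applying (P1) at $z$, we obtain

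$$b_1\succ a'.\tag{5}$$

*Case 1: $\xi_Q(p_0)\ge1$.* The link from $a$ to $b_1$ is forward, so $a\succ b_1$. By Proposition 8(a) applied at $p_0$, the point $z$ is interior to $a$. Now (5) and (P1) at $z$ give $a\succ a'$.

*Case 2: $\xi_Q(p_0)<1$.* Let $g$ be a guard of $b_1$, with mark $p^*\in b_1$ and $\xi_Q(p^*)\ge2$. Proposition 8(a) applied at $p^*$ shows that $p_0$, $z$ and $z'$ are interior to $g$. In particular $g\ne a$, and (P2) gives $a\succ g$ and $g\succ b_1$. By (5) and (P1) at $z$, we have $g\succ a'$. Finally, Proposition 8(a) applied at $p_0$ shows that $z'$ is interior to $a$. So (P1) at $z'$ gives $a\succ a'$.

This proves (4). Now suppose that the digraph has a directed cycle, and let $a_1,\dots,a_l$ be its disks of highest level, in cyclic order. Consecutive disks of the cycle intersect, so the whole cycle lies in one cell of that level. The $a_i$ split the cycle into links, and these are forward by (F3). Hence $a_1\succ\dots\succ a_l\succ a_1$, which contradicts (F1), also when $l=1$. □

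### 4.3. Unguarded disks

Call a cell *active* if one of its disks is unguarded. The *rear* of a cell $Q$ is the set of its points with $\xi_Q<2$. Let $M(Q)$ be the set of marks that lie in the rear of $Q$ and belong to disks of higher level than $Q$. By definition, every higher-level mark that lies in an unguarded disk of $Q$ belongs to $M(Q)$.

Process the active cells by decreasing level. Declare $Q$ *light* if $M(Q)\cap M(Y)=\emptyset$ for every light cell $Y\supsetneq Q$, and *heavy* otherwise. Since cells with a common point are nested,

$$\text{each mark belongs to } M(Q) \text{ for at most one light cell } Q.\tag{6}$$

Heavy cells satisfy a complementary bound. Say that an active cell $A$ *reaches* a cell $Q\subsetneq A$ if $Q$ contains a mark of an unguarded disk of $A$.

**Proposition 10.** *No cell is reached by three heavy cells.*

**Proof.** Suppose that heavy cells $A\supsetneq A'$ both reach $Q$. We first show that there is a light cell $Y$ with $A\supsetneq Y\supsetneq A'$ whose rear contains $A'$.

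Since $A'$ is heavy, there are a light cell $Y\supsetneq A'$ and a mark $q\in M(A')\cap M(Y)$. By (F2), all of $A'$ lies in the rear of $Y$. Let $p\in Q$ be a mark of an unguarded disk $d$ of $A$.

The point $p$ shares $Q$ with a mark of a disk of $A'$, so (F3) gives $\xi_{A'}(p)\ge3.6$. On the other hand, $\xi_{A'}(q)<2$. Proposition 8(a), used at the level of $A'$, yields $q\in d$. Moreover, $q$ shares $A'$ with $p$, so (F3) gives $\xi_A(q)\ge3.6$.

As $d$ is unguarded, the disk that owns $q$ has level at most that of $A$. As $q\in M(Y)$, that disk has higher level than $Y$. Hence $Y\subsetneq A$, as claimed.

Now suppose that heavy cells $A_1\supsetneq A_2\supsetneq A_3$ all reach $Q$. We obtain light cells $Y_1,Y_2$ with

$$A_1\supsetneq Y_1\supsetneq A_2\supsetneq Y_2\supsetneq A_3,$$

and both have $Q$ in their rear. The cell $Q$ contains a mark of a disk of $A_1$. This mark belongs to $M(Y_1)\cap M(Y_2)$, contradicting (6). □

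**Proposition 11.**

1. *There are three stacking orders such that each mark of an unguarded disk of a heavy cell is visible in at least one of them.*
2. *There is a random stacking order in which each mark of an unguarded disk of a light cell is visible with probability at least $1/4$.*

**Proof.** Given a set $\mathcal Q$ of active cells, stack their unguarded disks with lower levels on top. Order the disks of each cell by $\succ$. Distinct cells of the same level are disjoint, so their relative order is irrelevant.

Let $p$ be a mark of an unguarded disk of $A\in\mathcal Q$. By (P2), no disk of $A$ hides it. So it can be hidden only by an unguarded disk of a cell $Q\in\mathcal Q$ with $Q\subsetneq A$. In that event, $A$ reaches $Q$ and $p\in M(Q)$.

For the first claim, color the heavy cells by decreasing level. Give each one a color different from those of the heavy cells that reach it. By Proposition 10, three colors suffice. Take each color class in turn as $\mathcal Q$.

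For the second claim, put each light cell in $\mathcal Q$ independently with probability $1/2$. By (6), at most one light cell $Q$ has $p\in M(Q)$, and this cell differs from $A$. The mark $p$ is visible whenever $A$ is chosen and this cell, if it exists, is not. □

### 4.4. The constant bound

**Theorem 12.** *Let $\kappa=8\cdot64\cdot40\cdot33^2=22{,}302{,}720$. For every finite set $S$ of disks and every physically realizable drawing of $S$, there is a random stacking order in which each arc of the drawing is visible with probability at least $1/\kappa$. Consequently,*

$$P_{\rm PRD}\subseteq\kappa P_{\rm SD}\qquad\text{and}\qquad\mathrm{Tot}_{\rm PRD}(S)\le\kappa\,\mathrm{Tot}_{\rm SD}(S).$$

**Proof.** Choose one of the $N$ classes uniformly at random. With probability $1/8$ each, use the order of Proposition 9 or one of the three orders of Proposition 11. With the remaining probability $1/2$, use the random order of Proposition 11. Every mark of the chosen class is then visible with probability at least $1/8$, and $\kappa=8N$.

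The expected incidence vector of this stacking drawing lies in $P_{\rm SD}$. It dominates $1/\kappa$ times the incidence vector of the given drawing. Since $P_{\rm SD}$ is down-closed, the inclusion follows. Maximizing total length over both sides gives the inequality. □

The proof is constructive. In the next statement we use the real RAM model, with unit-cost roundings, logarithms and powers.

**Corollary 13.** *In this model, a polynomial-time $\alpha$-approximation for Max-Total over either type of drawing yields a polynomial-time $\kappa\alpha$-approximation over the other type. For equal radii, $\kappa$ can be replaced by $2$.*

**Proof.** Every stacking drawing is physically realizable, so one direction follows from Theorems 3 and 12.

Conversely, given a physically realizable drawing, weight each mark by the length of its arc and take a class of largest weight. The four deterministic orders are found by topological sorting and greedy coloring. Inside a cell, it suffices to sort the constraints imposed by the marks, which are acyclic by (F1) and (P2).

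For the light cells, the weight guaranteed in Proposition 11 is a sum of terms that each depend on at most two random bits. The method of conditional expectations therefore finds a choice that attains its mean. The best of the five orders keeps at least $1/8$ of the weight of the class.

For equal radii, sort the constraints of each of the two arc sets in Theorem 3 topologically, and keep the better result. □

## 5. The Max–Min objective

The stackings above preserve visible length in total, but they may sacrifice individual disks. The ring shows that this is unavoidable.

**Theorem 14.** *Every set $S$ of $n$ disks satisfies $\mathrm{Min}_{\rm PRD}(S)\le n\,\mathrm{Min}_{\rm SD}(S)$. For every odd $n\ge3$ and every $c<(n+2)/4$, some set of $n$ unit disks satisfies $\mathrm{Min}_{\rm PRD}(S)>c\,\mathrm{Min}_{\rm SD}(S)$.*

**Proof.** Let $\rho$ be the smallest radius, so that $\mathrm{Min}_{\rm PRD}(S)\le2\pi\rho$. By the isoperimetric inequality, the union of any nonempty subset of $S$ has boundary length at least $2\pi\rho$. Some disk of the subset contributes at least $2\pi\rho/n$ to this boundary. Put that disk at the bottom and recurse, as in the greedy algorithm of [2]. This gives $\mathrm{Min}_{\rm SD}(S)\ge2\pi\rho/n$.

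For the lower bound, take the ring with $k=n$ and $\delta>0$, layered by $\to$, and let $\delta$ tend to 0. By Proposition 4, in the limit $q_i(t)$ is visible for $-2\pi/n<t<\pi$ and hidden for $t<-2\pi/n$. The visible length of every disk thus tends to $\pi+2\pi/n$.

In a stacking, the bottom disk shows only the points that lie in no other disk. In the limit these are the points with $|t|<2\pi/n$, so its visible length tends to $4\pi/n$. The ratio of the two limits is $(n+2)/4$. □

## 6. Conclusion

Interleaving improves the total visible boundary of a disk map by at most a constant factor, and for equal disks the best constant is 2. For the least visible disk, the improvement can be linear in $n$. In the worst case, physically realizable drawings therefore matter far more for Max–Min than for Max-Total. Our bounds compare integer hulls. They do not bound the gaps of linear relaxations, and they leave room for much larger differences than those seen in the benchmarks of [1].

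Three questions remain open. The first is the best Max-Total constant for arbitrary radii, which we only place between 2 and $\kappa$. The second is whether a bounded number of stacking drawings always covers a physically realizable drawing, since Theorem 12 gives only a fractional cover. The third is whether a constant bound holds for pseudodisks, where the separation into scales is not available.
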